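\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}
\title{A Frame-Free Analysis of Randomized Real-Time Scheduling Over Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsanikidis and Ghaderi bounded the efficiency ratio of deficit-based scheduling for single-hop traffic with bounded deadlines, when traffic and link reliabilities follow an unknown irreducible finite-state Markov chain. We give short, self-contained proofs of their three theorems. A $\psi$-approximation of Max-Weight Scheduling has efficiency ratio at least $\psi/(\psi+1)$. Their policy FAMIX-MS has ratio at least $m/(2m-1)$ on any conflict graph with $m$ maximal independent sets. Their policy FAMIX-ND has ratio at least $(q/(1-e^{-q})+1-q)^{-1}$ in a collocated network whose links share a success probability $q$. The proofs rest on a one-slot drift inequality and one rule for charging packets to slots. They use no frames, no non-causal optimal policy, and no modification of buffers or deficits. For collocated links with a common success probability, the same argument removes the assumption on channel correlations and shows that the policy designed for reliable links keeps its guarantee of $1-1/e$.
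\end{abstract}

\section{Introduction}
When packets can wait indefinitely, Max-Weight Scheduling (MWS) attains the whole throughput region of a wireless network~\cite{TE}. When packets expire, the goal is instead to deliver a prescribed fraction of each link's packets on time. Optimal policies are known if the traffic is organized in frames~\cite{HBK,JS}. For general traffic, a policy is judged by its \emph{efficiency ratio}, the fraction of the achievable region that it supports. Kang et al.~\cite{Kang} bounded this ratio for Largest-Deficit-First under i.i.d.\ traffic and reliable links.

Tsanikidis and Ghaderi obtained better ratios by randomization, under Markovian traffic, first for reliable links~\cite{TG20} and then for fading channels~\cite{TG21}.\footnote{Statements about \cite{TG20,TG21} refer to the arXiv versions. We have not examined later published versions.} Their analysis is the only one we know for the theorems of~\cite{TG21}, and it has several layers. Time is cut into random frames, each made of many return cycles of the Markov chain. The achievable region is approximated by that of non-causal framed policies. A Lyapunov argument over frames, based on the renewal reward theorem, reduces stability to a comparison with the non-causal policy of largest gain. The buffers and deficits of that policy are then edited in every slot, with compensation for the rest of the frame. Collocated networks further require a dynamic-programming lemma on non-dominated links and a four-case analysis of the edits.

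In this paper, we run the algorithm beside an arbitrary policy that supports the given requirement, and compare the two directly. That policy's own deficits are stable, and this fact replaces the frame construction: we subtract a multiple of them inside the Lyapunov function. We also value the deliveries of \emph{both} policies by the deficits of the algorithm. A packet's value then changes by a bounded amount during its life, so it can be counted in whichever slot is convenient, and no state has to be edited.

The counting ideas come from online buffer management. Charging a packet to the earlier of its two transmissions is the standard analysis of the greedy algorithm~\cite{Hajek,Kesselman}. Combined with an earliest-deadline ordering of the adversary, it is a charging form of the potential argument of Chin et al.~\cite{Chin} for their algorithm RMix. Je\.{z}~\cite{Jez09} points out that this argument needs an oblivious adversary, and uses buffer modification for an adaptive one. Our benchmark never sees the algorithm's coins, so the older argument is available. The quadratic drift calculation is also standard~\cite{Neely}. What we add is the way it is applied, together with a channel coupling for collocated networks.

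\subsection{Contributions}
\begin{itemize}
\item \textbf{Stability Without Frames.} Lemma~\ref{lem:drift} reduces the efficiency ratio to a comparison of total gains. Irreducibility of the chain is used only to bound the mean wait for the next arrival.
\item \textbf{One Charging Rule for Three Theorems.} From Lemma~\ref{lem:drift} and the charging rule of Lemma~\ref{lem:charge}, we derive Theorems 1--3 of~\cite{TG21} for the same policies and with the same constants. No result of \cite{TG20,TG21} is assumed.
\item \textbf{A Stronger Collocated Bound.} If collocated links have a common success probability, we allow it to vary in time and allow any correlation between links. The policy AMIX-ND of~\cite{TG20} then has ratio at least $1-1/e$. The bound of~\cite{TG21} for this setting tends to $1/2$ as the success probability tends to $0$.
\end{itemize}

\subsection{Notations}
We write $[x]^+=\max\{x,0\}$ and $\|\mathbf w\|=\sum_l|w_l|$, and $\mathbf 1(\cdot)$ for an indicator. Constants in $O(\cdot)$ may depend on the network, the chain, the initial state, the policies and their requirements. They never depend on the slot $t$, the horizon $T$, or the sample path.

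\section{Model and Definitions}
The model is that of~\cite{TG21}.

\emph{Network and Interference Model.} The $K$ links are the vertices of an interference graph, whose maximal independent sets form the family $\mathcal I$. The network is \emph{collocated} if the graph is complete. In slot $t=1,2,\dots$, let $\mathcal B(t)$ be the set of links with nonempty buffers. A policy chooses an independent set $M(t)\subseteq\mathcal B(t)$, its \emph{schedule}, and sends one packet on each link of it.

\emph{Fading Model.} An attempt on link $l$ succeeds if the channel state $C_l(t)\in\{0,1\}$ equals $1$. This has probability $q_l(t)$, which the scheduler sees before it decides. Thus link $l$ delivers $I_l(t)=\mathbf 1(l\in M(t))C_l(t)$ packets.

\emph{Traffic Model.} At the start of slot $t$, link $l$ receives $a_l(t)\le a_{\max}$ packets. A packet with deadline $d\le d_{\max}$ has \emph{lifetime} $\{t,\dots,t+d-1\}$ and \emph{expires} at the end of it. It stays in the buffer until it is delivered or expires. The \emph{head} of a nonempty link is its packet that expires first, with ties broken by a fixed order.

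\emph{Traffic and Fading Process.} The arrivals, deadlines and success probabilities of slot $t$ form the state $\mathbf z(t)$ of an irreducible finite Markov chain. The chain evolves autonomously and is unknown to the algorithms. Each link has an arrival in some state, so its arrival rate $\bar a_l$ is positive. The vector $(C_l(t))_l$ is drawn afresh in each slot from a law determined by $\mathbf z(t)$. Its coordinates may be correlated.

\emph{Delivery Requirement and Deficit.} A requirement $\mathbf p\in[0,1]^K$ asks that, almost surely,
\begin{equation}\label{eq:ratio}
\liminf_{T\to\infty}\frac{\sum_{t\le T}I_l(t)}{\sum_{t\le T}a_l(t)}\ge p_l\quad\text{for all }l.
\end{equation}
It is tracked by the deficits
\begin{equation}\label{eq:deficit}
w_l(t+1)=[w_l(t)+\tilde a_l(t)-I_l(t)]^+ .
\end{equation}
Here $0\le\tilde a_l(t)\le a_l(t)$, and $\tilde a_l(t)$ has mean $p_la_l(t)$ given $\mathbf z(t)$ and the past. For instance, each arrival may add $p_l$, or add $1$ if a fresh coin of bias $p_l$ shows heads. The system state $\mathcal S(t)$ consists of $\mathbf z(t)$, the buffers and $\mathbf w(t)$. The initial state is arbitrary but fixed.

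\emph{Objective.} A policy \emph{supports} $\mathbf p$ if its deficits are stable:
\begin{equation}\label{eq:stable}
\sum_{t\le T}\E[w_l(t)]=O(T)\quad\text{for all }l.
\end{equation}
This implies \eqref{eq:ratio}; see~\cite{Neely}. Let $\Lambda_\mu$ be the set of requirements supported by $\mu$, and let $\Lambda$ be the union of these sets over all causal policies. The efficiency ratio of a policy $\ALG$ is
\[
\gamma^\star_{\ALG}=\sup\{\gamma:\gamma\Lambda\subseteq\Lambda_{\ALG}\}.
\]
Describing the regions by the rates $\bar a_lp_l$, as \cite{TG21} does, gives the same ratio.

\section{Scheduling Algorithms and Main Results}
Let $\mathcal M(t)=\{D\cap\mathcal B(t):D\in\mathcal I\}$. The \emph{weight} of a schedule $M$ and the \emph{gain} of $\ALG$ are
\[
W_M(t)=\sum_{l\in M}q_l(t)w_l(t),\qquad G(t)=\sum_l w_l(t)I_l(t).
\]
Let $W^\star(t)$ be the largest weight in $\mathcal M(t)$. Let $\pi_M(t)$ be the probability that $\ALG$ chooses $M$, given its past and $\mathbf z(t)$. As in~\cite{TG21}, $\ALG$ is causal and always sends the head of each scheduled link. The theorems are numbered as in that paper.

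\subsection{Approximations of Max-Weight Scheduling}
\begin{theorem}\label{thm:convert}
Let $\psi\in(0,1]$ and $W'<\infty$. Suppose that $\E[G(t)\mid\mathcal S(t)]\ge\psi W^\star(t)$ whenever $\|\mathbf w(t)\|\ge W'$. Then
\[
\gamma^\star_{\ALG}\ge\frac{\psi}{\psi+1}.
\]
\end{theorem}
In particular, MWS has efficiency ratio at least $1/2$.

\subsection{Randomized Scheduling Algorithms}
\subsubsection{FAMIX-MS for General Graphs}
List the schedules of positive weight in $\mathcal M(t)$ so that their weights are $W_1\ge\dots\ge W_R$. If there are none, any schedule may be used. Otherwise, put
\[
c_n=\frac{n-1}{\sum_{i\le n}1/W_i},\qquad \bar n=\max\{n\le R:c_n\le W_n\}.
\]
FAMIX-MS chooses the $i$-th schedule with probability
\begin{equation}\label{eq:ms}
\pi_i=1-c_{\bar n}/W_i,\qquad 1\le i\le\bar n.
\end{equation}
These numbers are nonnegative and sum to one.

\begin{theorem}\label{thm:ms}
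On every interference graph,
\[
\gamma^\star_{\textup{FAMIX-MS}}\ge\frac{|\mathcal I|}{2|\mathcal I|-1}>\frac12 .
\]
\end{theorem}

\subsubsection{FAMIX-ND for Collocated Graphs}
Let $e_l$ be the expiry time of the head of a nonempty link $l$. Link $i$ \emph{dominates} link $l$ if $w_i(t)\ge w_l(t)$ and $e_i\le e_l$. Pick a nonempty link of largest deficit, preferring earlier expiry in a tie. Discard all links it dominates, including itself, and repeat. Number the picked links $1,\dots,n$ in order. Then
\[
w_1\ge\dots\ge w_n,\qquad e_1>\dots>e_n,
\]
and every nonempty link is dominated by one of them.

For $\theta\in(0,1]$, the policy $\mathrm{ND}(\theta)$ chooses link $i$ with probability
\begin{equation}\label{eq:nd}
\pi_i=\min\Big\{\frac1\theta\Big(1-\frac{w_{i+1}}{w_i}\Big),\ 1-\sum_{k<i}\pi_k\Big\}.
\end{equation}
We read $w_{i+1}/w_i$ as $0$ if $i=n$ or $w_i=0$, so the $\pi_i$ sum to one. When every link has the constant success probability $q$, FAMIX-ND is $\mathrm{ND}(q)$. The policy $\mathrm{ND}(1)$ is AMIX-ND~\cite{TG20}, whose probabilities go back to the algorithm Mix-R of~\cite{Jez11}.

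\begin{theorem}\label{thm:nd}
Consider a collocated network in which $q_l(t)=q(t)$ for all links $l$. For every $\theta\in(0,1]$,
\[
\gamma^\star_{\mathrm{ND}(\theta)}\ge h(\theta):=\Big(\frac{\theta}{1-e^{-\theta}}+1-\theta\Big)^{-1}.
\]
\end{theorem}

\begin{remark}
Theorem 3 of~\cite{TG21} is the case $q(t)\equiv q=\theta$, with independent or positively correlated channels. Here $\theta$ need not equal $q$. Taking $\theta=1$ gives $1-1/e$, however small the common success probability is.
\end{remark}

\section{Analysis Techniques and Proofs}
Let $\rho\in(0,1]$ be the ratio to be proved. Fix $0\le\gamma<\rho$, a requirement $\mathbf p\in\Lambda$, and a causal policy $\mu$ that supports $\mathbf p$. We must show that $\ALG$ supports $\gamma\mathbf p$.

Run $\mu$ with requirement $\mathbf p$ and $\ALG$ with requirement $\gamma\mathbf p$, on the same path of $\mathbf z$ and with independent coins. They also share the channel states, except in Section~\ref{sec:nd}, where we couple the outcomes within each slot differently. Lemmas~\ref{lem:drift} and~\ref{lem:charge} hold for both couplings.

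Write $v_l$, $\tilde a^\mu_l$ and $I^\mu_l$ for the deficits, deficit arrivals and deliveries of $\mu$. Unmarked symbols refer to $\ALG$. We measure the gain of $\mu$ with the deficits of $\ALG$:
\[
G^\mu(t)=\sum_l w_l(t)I_l^\mu(t).
\]

\emph{Lyapunov Argument.} We compute the drift of the excess of $w_l$ over $\rho v_l$.

\begin{lemma}\label{lem:drift}
If $\sum_{t\le T}\E[\rho G^\mu(t)-G(t)]\le O(T)$, then $\ALG$ supports $\gamma\mathbf p$.
\end{lemma}
\begin{proof}
Put
\[
y_l=[w_l-\rho v_l]^+,\qquad \delta_l=\tilde a_l-I_l-\rho(\tilde a^\mu_l-I^\mu_l).
\]
Then $y_l(t+1)\le[y_l(t)+\delta_l(t)]^+$. This is trivial if $w_l(t+1)=0$. Otherwise, by \eqref{eq:deficit}, the increment of $w_l$ is exactly $\tilde a_l-I_l$, while that of $v_l$ is at least $\tilde a_l^\mu-I_l^\mu$. Since $\delta_l$ is bounded and $|w_l-y_l|\le\rho v_l$, squaring gives
\begin{equation}\label{eq:drift}
y_l(t+1)^2-y_l(t)^2\le 2w_l(t)\delta_l(t)+O(1+v_l(t)).
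\end{equation}
As $w_l(t)$ is determined before slot $t$,
\begin{align*}
\sum_l\E[w_l(t)\delta_l(t)]={}&\E[\rho G^\mu(t)-G(t)]\\
&-(\rho-\gamma)\sum_lp_l\E[a_l(t)w_l(t)].
\end{align*}
Take expectations in \eqref{eq:drift} and sum over $l$ and $t\le T$. The left side telescopes and is at least $-\sum_l y_l(1)^2$. The error terms total $O(T)$, because $\mu$ supports $\mathbf p$. The hypothesis therefore yields
\begin{equation}\label{eq:sampled}
p_l\sum_{t\le T}\E[a_l(t)w_l(t)]=O(T)\quad\text{for all }l.
\end{equation}

It remains to remove the factor $a_l(t)$. If $p_l=0$, then $w_l$ never increases, so assume $p_l>0$. A deficit increases only at arrivals. Thus $w_l\le w_l(1)$ up to the first arrival slot. After an arrival slot $s$, we have $w_l\le w_l(s)+a_{\max}$ up to and including the next one. The chain is finite and irreducible, so the mean wait for that next arrival, given the history through $s$, is at most a constant $H$. Hence
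\[
\sum_{t\le T}\E[w_l(t)]\le Tw_l(1)+H\sum_{s\le T}\E[a_l(s)(w_l(s)+a_{\max})],
\]
which is $O(T)$ by \eqref{eq:sampled}.
\end{proof}

\emph{Charging Argument.} Fix $T$ and a sample path. We divide the links into \emph{groups}. In each slot we also designate some packets in the buffers of $\ALG$ as \emph{candidates}.
\begin{itemize}
\item For Theorems~\ref{thm:convert} and~\ref{thm:ms}, each link is a group, and its head is its only candidate.
\item For Theorem~\ref{thm:nd}, all links form one group, and the candidates are the heads of the picked links $1,\dots,n$.
\end{itemize}
In both cases $\ALG$ sends only candidates, the candidates of a group have distinct expiry times, and $\mu$ delivers at most one packet per group in a slot.

For a given group, let $P$ be the set of its packets that $\mu$ delivers by slot $T$, and let $U$ be the set of slots of these deliveries. We reassign $P$ to $U$ in earliest-deadline order. Go through $t\in U$ in increasing order. Among the packets of $P$ that have arrived by $t$ and are still unassigned, let $j_t$ be one that expires first, and assign it to $t$. \emph{In a tie, prefer a candidate of slot $t$}; otherwise use a fixed order.

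The usual exchange argument shows that every packet of $P$ gets a slot in its lifetime. Start from the assignment used by $\mu$. Suppose the current assignment respects lifetimes, agrees with the rule before $t$, and places $j$ at $t$. Then $j$ is eligible at $t$, so $j_t$ exists and expires no later than $j$. The packet $j_t$ currently occupies a slot $s\ge t$. Exchanging $j$ and $j_t$ respects both lifetimes and extends the agreement to $t$.

Now \emph{charge $j_t$ to the slot in which $\ALG$ delivers it, if this happens before $t$, and to slot $t$ otherwise}. A packet of link $l$ charged to slot $s$ has value $w_l(s)$. Let $\widehat G(s)$ be the total value charged to slot $s$, over all groups.

\begin{lemma}\label{lem:charge}
On every sample path, the following hold.
\begin{enumerate}
\item[(a)] $\sum_{t\le T}G^\mu(t)\le\sum_{t\le T}\widehat G(t)+O(T)$.
\item[(b)] A packet charged to $t$ is in the buffer of $\ALG$ in slot $t$. It is the packet $j_t$ of its group, or $\ALG$ delivers it in slot $t$.
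\item[(c)] If $t\in U$ and a packet $f\ne j_t$ of the group is charged to $t$, then $f$ expires strictly later than $j_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At most $KT$ packets are charged, each once. The slot charged and the slot of delivery by $\mu$ both lie in the packet's lifetime, during which a deficit changes by at most $a_{\max}d_{\max}$.

(b) A packet is charged within its lifetime, and never after $\ALG$ has delivered it. The two alternatives are the two cases of the charging rule.

(c) Here $f=j_s$ for some $s>t$, and $\ALG$ delivers $f$ at $t$. So $f$ was eligible at $t$ and, being a candidate, would have won a tie with $j_t$.
\end{proof}

By Lemma~\ref{lem:drift} and Lemma~\ref{lem:charge}(a), the bound $\gamma^\star_{\ALG}\ge\rho$ follows from the one-slot inequality
\begin{equation}\label{eq:goal}
\E[\widehat G(t)]\le\rho^{-1}\E[G(t)]+O(1),\qquad t\le T.
\end{equation}
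For general graphs we obtain it from the next lemma.

\begin{lemma}\label{lem:general}
If each link is a group, then
\[
\E[\widehat G(t)]\le\E[G(t)]+\E\Big[\max_{N\in\mathcal M(t)}(1-\pi_N(t))W_N(t)\Big].
\]
\end{lemma}
\begin{proof}
At most one packet per link is charged to $t$. Indeed, by Lemma~\ref{lem:charge}(b), two such packets would be $j_t$ and the head of the link, both in the buffer of $\ALG$. By (c) the head would expire later than $j_t$, which is impossible.

Extend the schedule of $\mu$ to a set $D\in\mathcal I$ by a fixed rule, and let $N=D\cap\mathcal B(t)\in\mathcal M(t)$. By (b), a link with a packet charged to $t$ lies in $M(t)\cup N$ and has $C_l(t)=1$. Therefore
\[
\widehat G(t)\le G(t)+\mathbf 1(M(t)\ne N)\sum_{l\in N}w_l(t)C_l(t).
\]
Condition on the past of both runs, on $\mathbf z(t)$ and on $D$. Then $M(t)$ has law $\pi(t)$ and is independent of the channel states. So the last term has conditional mean $(1-\pi_N(t))W_N(t)$.
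\end{proof}

\subsection{Proof of Theorem~\ref{thm:convert}: Approximations of MWS}
The maximum in Lemma~\ref{lem:general} is at most $W^\star(t)$. Since $W^\star(t)\le\|\mathbf w(t)\|$, the hypothesis gives
\[
\E[W^\star(t)]\le\psi^{-1}\E[G(t)]+W'.
\]
Thus \eqref{eq:goal} holds with $\rho^{-1}=1+\psi^{-1}$. \hfill$\square$

\subsection{Analysis of FAMIX-MS: Proof of Theorem~\ref{thm:ms}}
Fix $\mathcal S(t)$ and let $g=\E[G(t)\mid\mathcal S(t)]$. We show that the maximum in Lemma~\ref{lem:general} is at most $(1-1/|\mathcal I|)g$. This is trivial if all weights vanish. Otherwise write $n=\bar n$, so that $g=\sum_{i\le n}\pi_iW_i$.

For $i\le n$, \eqref{eq:ms} gives $(1-\pi_i)W_i=c_n$. If $n<R$, then $c_{n+1}>W_{n+1}$, that is,
\[
n>1+W_{n+1}\sum_{i\le n}1/W_i .
\]
This says that $W_{n+1}<c_n$. Hence the maximum equals $c_n$.

The probabilities are ordered in the same way as the weights, so
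\[
0\le\frac12\sum_{i,k\le n}(\pi_i-\pi_k)(W_i-W_k)=ng-\sum_{i\le n}W_i .
\]
Consequently,
\[
nc_n=\sum_{i\le n}(1-\pi_i)W_i=\sum_{i\le n}W_i-g\le(n-1)g.
\]
Since $n\le|\mathcal I|$, \eqref{eq:goal} holds with $\rho^{-1}=2-1/|\mathcal I|$. \hfill$\square$

\subsection{Analysis of FAMIX-ND: Proof of Theorem~\ref{thm:nd}}\label{sec:nd}
Let $\xi(t)$ be the channel state of the link that $\mu$ attempts in slot $t$, or of a fixed link if $\mu$ idles. Let the attempt of $\ALG=\mathrm{ND}(\theta)$ succeed exactly when $\xi(t)=1$, whichever link it uses. Given the past, $\mathbf z(t)$ and both decisions, this has probability $q(t)$. As $\ALG$ attempts at most one link per slot, its run has the correct law. The run of $\mu$ does not depend on the coins of $\ALG$.

Condition on the \emph{entire} run of $\mu$, including $\mathbf z$ and $\xi$, and on the coins used by $\ALG$ before slot $t$. Write $\E_t$ for the conditional expectation. This fixes $P$, $U$, the states of $\ALG$ through slot $t$, and hence $j_t$ if $t\in U$. The choice of $\ALG$ in slot $t$ still has law \eqref{eq:nd}. To prove \eqref{eq:goal}, we show that
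\begin{equation}\label{eq:ndgoal}
\E_t[\widehat G(t)]\le\E_t[G(t)]/h(\theta).
\end{equation}

If $t\notin U$, or if $j_t$ is not in the buffer of $\ALG$, then $\widehat G(t)\le G(t)$ by Lemma~\ref{lem:charge}(b). This suffices, since $h(\theta)\le1$.

Otherwise $\xi(t)=1$, so $\E_t[G(t)]=g:=\sum_k\pi_kw_k$. Let $i$ be a picked link that dominates the link of $j_t$. The value of $j_t$ is at most $w_i$. The heads of the links $k\ge i$ expire no later than $j_t$. By Lemma~\ref{lem:charge}(b) and (c), any other packet charged to $t$ is therefore the head of a link $k<i$ chosen by $\ALG$. Hence
\begin{equation}\label{eq:upper}
\E_t[\widehat G(t)]\le w_i+\sum_{k<i}\pi_kw_k\le w_1+(1-\theta)g,
\end{equation}
where the last step sums $\theta\pi_kw_k\le w_k-w_{k+1}$ over $k<i$.

To bound $w_1$, put $u_k=w_1\prod_{r<k}(1-\theta\pi_r)$. If $\pi_k>0$, then the first term attains the minimum in \eqref{eq:nd} at every earlier index, and so $w_k=u_k$. Thus
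\[
\theta g=\sum_{k\le n}\theta\pi_ku_k=u_1-u_{n+1}\ge w_1(1-e^{-\theta}),
\]
using $0\le1-\theta\pi_r\le e^{-\theta\pi_r}$ and $\sum_r\pi_r=1$. Substituting this in \eqref{eq:upper} gives \eqref{eq:ndgoal}. \hfill$\square$

\section{Conclusion}
We derived the three efficiency theorems of~\cite{TG21} by comparing the algorithm directly with any policy whose deficits are stable. A one-slot drift inequality takes the place of the frame construction, and a charging rule takes the place of the state modifications. For collocated links with a common success probability, the two runs can be made to succeed together, so the guarantee $1-1/e$ survives fading. This coupling is not available when success probabilities differ across links, and we do not determine whether $1-1/e$ is achievable in that case.

\end{document}
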